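# Gradient flows and proximal points for local convex energies: a sharp criterion for norm convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baillon, Güler and Hundal showed, by constructions in abstract Hilbert space, that gradient flows, proximal point sequences and alternating projections may converge weakly but not in norm. We show that this happens for a scalar autonomous degenerate parabolic equation of second order, and for all of its nonzero nonnegative solutions. We consider the $L^2(\mathbb R^d)$ gradient flow of $\int u^2\varphi(|\nabla u|/u)^2\,dx$ on nonnegative functions, where $\varphi\ge0$ is convex, continuously differentiable, and vanishes exactly at $0$. This family contains the heat equation. If $\int_0^1\varphi(s)/(s^2\varphi'(s))\,ds$ diverges, then every solution tends to $0$ in norm. If it converges, then no nonzero solution converges in norm, and each is asymptotic to a spreading exponential profile of constant positive norm. The same dichotomy holds for the proximal point algorithm with bounded, nonsummable steps. We also obtain a counterexample for alternating projections with a pointwise constraint, and we answer negatively two questions on strong convergence of projection methods in the infinite-dimensional Hilbert ball.

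**2020 Mathematics Subject Classification:** 35B40, 35K65, 47H20, 47J25, 90C25.

**Keywords:** Alternating projections, degenerate parabolic equation, gradient flow, Hilbert ball, proximal point algorithm, weak convergence.

## 1 Introduction

We work in the real Hilbert space

$$X=L^2(\mathbb R^d),\quad d\ge1,\quad\text{with inner product }\langle\cdot,\cdot\rangle,\text{ norm }\|\cdot\|,\text{ and positive cone }X_+. \tag{1}$$

Let $f$ be a proper lower semicontinuous convex function that has a minimizer. Bruck [7] proved that every solution of $-u'\in\partial f(u)$ converges weakly to a minimizer, and that the convergence is in norm if $f$ is even. Compactness of the sublevel sets also gives norm convergence [5]. Some extra hypothesis is needed, as Baillon [1] showed in 1978. Güler [10] obtained the corresponding counterexample for the proximal point algorithm, and Hundal [11] found one for alternating projections. Bauschke, Matoušková and Reich [2] then used a reflection to carry Hundal's example over to averaged projections and proximal maps.

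Hundal's construction was simplified in [15] and [12], and most recently by Bauschke and Tung [3], who give a whole family of cones generated by Gaussian curves. In all of these works the function or the set is built for the purpose, in an abstract Hilbert space. Krengel and Lin [13] have an explicit example in $L^2$, but it concerns Cesàro means of a nonexpansive map. Yet a principal use of convex gradient flows is to solve parabolic equations. *Can norm convergence fail for an energy $\int F(u,\nabla u)\,dx$ with a scalar unknown and a convex integrand?* We know of no earlier example.

We study the following class. Throughout,

$$\varphi:[0,+\infty[\to[0,+\infty[\ \text{ is convex and }C^1,\quad \varphi(0)=0,\quad \varphi(s)>0\text{ for }s>0,\quad\text{and }\ \Phi=\varphi^2. \tag{2}$$

For $u\ge0$, let $E(u)=\int u^2\,\Phi(|\nabla u|/u)\,dx$. Smoothness aside, this covers every nonnegative convex integrand on $]0,+\infty[\times\mathbb R^d$ that is rotation invariant, is homogeneous of degree two, and vanishes exactly where the gradient does. The gradient flow of $E$ is the equation

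$$u_t=\operatorname{div}\Big(\frac{\Phi'(s)}{s}\nabla u\Big)+\big(s\Phi'(s)-2\Phi(s)\big)u,\qquad s=\frac{|\nabla u|}{u}, \tag{3}$$

understood as $-u'\in\partial E(u)$; see also Remark 2.6. For $\Phi(s)=s^2/2$ it is the heat equation. Set

$$J(\lambda)=\int_0^\lambda\frac{\varphi(s)}{s^2\varphi'(s)}\,ds\in\,]0,+\infty]. \tag{4}$$

*Our main result (Theorem 5.2) is that all nonnegative solutions of (3) converge in norm if $J(1)=+\infty$, while only the zero solution does if $J(1)<+\infty$.* In the second case every solution still tends to $0$ uniformly, and we determine its asymptotic shape. For example, for

$$E(u)=\int_{\mathbb R^d}|\nabla u|^2\,e^{-u/|\nabla u|}\,dx, \tag{5}$$

every nonzero nonnegative solution is asymptotic in $L^2$ to a positive multiple of $(\log t)^{-d/2}e^{-|x|/\log t}$.

If we write $\varphi(e^{-r})=e^{-g(r)}$, then $J(1)=\int_0^\infty dr/g'(r)$. Finiteness of this integral appears, together with further inequalities for $g'$ and $g''$, among the hypotheses that Bauschke and Tung [3] impose on the height $e^{-g}$ of their curve. Hundal's height is $e^{-100r^3}$. For equation (3), this one condition is both necessary and sufficient.

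Section 2 collects properties of $E$, and Section 3 gives pointwise bounds for the flow. Section 4 contains the differential inequality behind both halves of the criterion, which is proved in Section 5. Section 6 treats the proximal point algorithm, and Section 7 treats projection methods. In Section 8, a short argument that applies to any counterexample built from a cone and a subspace settles the Hilbert ball questions in [17] and [2, Remarks 9.4 and 9.7].

**Notation.** We write $H^1=H^1(\mathbb R^d)$, $\|\cdot\|_q$ for the $L^q$ norm, $u_+=\max\{u,0\}$, $\theta=x/|x|$, $\partial_ru=\theta\cdot\nabla u$, and $\operatorname{Prox}(f)=(I+\partial f)^{-1}$. For $\lambda>0$, put

$$U_\lambda(x)=\kappa\lambda^{d/2}e^{-\lambda|x|},\quad Z_\lambda(x)=\lambda|x|U_\lambda(x),\quad M_\lambda(v)=\big\|e^{\lambda|x|}v\big\|_\infty,\quad \tau(\lambda)=\frac1{\lambda\Phi'(\lambda)},$$

where $\kappa>0$ is chosen so that $\|U_\lambda\|=1$. The norm $\|Z_\lambda\|$ does not depend on $\lambda$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

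## 2 The energy and its subgradients

By (2), $\varphi'(s)\ge\varphi(s)/s>0$ for $s>0$, and $\Phi'$ is strictly increasing. Hence $\tau$ is strictly decreasing, and

$$\tau(\lambda/2)\ge2\tau(\lambda),\qquad \tau(\lambda)\Phi(2\lambda)\ge1. \tag{6}$$

**Definition 2.1 (energy)** *For $a\ge0$ and $p\in\mathbb R^d$, let*

$$G(a,p)=\sup_{\lambda>0}\big(\varphi(\lambda)a+\varphi'(\lambda)(|p|-\lambda a)\big).$$

*Set $E(u)=\int G(u,\nabla u)^2\,dx$ if $u\in H^1\cap X_+$, and $E(u)=+\infty$ for all other $u\in X$.*

The function $G$ is nonnegative, sublinear and lower semicontinuous, and $G(a,p)=a\varphi(|p|/a)$ for $a>0$. For every $\lambda>0$,

$$\varphi'(\lambda)(\lambda a-|p|)\ge\varphi(\lambda)a-G(a,p). \tag{7}$$

If $|p|\ge\lambda a$, then (7) and $\varphi'(\lambda)\ge\varphi(\lambda)/\lambda$ give $G(a,p)\ge\varphi(\lambda)|p|/\lambda$. Thus, in all cases,

$$|p|^2\le\lambda^2\big(a^2+G(a,p)^2/\Phi(\lambda)\big). \tag{8}$$

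**Lemma 2.2** *The function $E$ is convex and lower semicontinuous on $X$, and $\sqrt E$ is sublinear. The domain of $E$ is dense in $X_+$, and the only minimizer of $E$ is $0$.*

*Proof.* Sublinearity of $\sqrt E$, and hence convexity of $E$, follows from that of $G$. By Fatou's lemma, $E$ is lower semicontinuous on $H^1$, and therefore weakly so. By (8), a sequence that converges in $X$ with bounded energy is bounded in $H^1$, so it converges weakly there. This gives lower semicontinuity on $X$. The domain contains $v+\delta e^{-|x|}$ whenever $0\le v\in C_c^\infty$ and $\delta>0$. Finally, $E(u)=0$ forces $\nabla u=0$, so $u=0$. ■

**Fact 2.3 (gradient flow)** *For each $v\in X_+$ there is a unique continuous $u:[0,+\infty[\to X_+$, locally Lipschitz on $]0,+\infty[$, such that $u(0)=v$ and $-u'(t)\in\partial E(u(t))$ for almost every $t$. The function $E(u(t))$ is finite and nonincreasing for $t>0$. The maps $S(t):v\mapsto u(t)$ form a semigroup of nonexpansive maps.*

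*Proof.* Apply [5, Theorems 3.1 and 3.2] and Lemma 2.2. ■

**Lemma 2.4** *Let $\xi\in\partial E(u)$ and $\lambda>0$.*

(i) $\langle\xi,u\rangle=2E(u)$.

(ii) *If $\eta\in\partial E(v)$, then $\langle\xi-\eta,(u-v)_+\rangle\ge0$.*

(iii) $\langle\xi,U_\lambda\rangle\le2\varphi(\lambda)\sqrt{E(u)}$.

(iv) *If $k>0$, then $\langle\xi,(u-k)_+\rangle\ge\Phi(\lambda)\int_{\{u>k\}}\big(\lambda^{-2}|\nabla u|^2-u^2\big)$.*

(v) *If $W$ is a positive multiple of $U_\lambda$ and $h=(u-W)_+$, then $\langle\xi,h\rangle\ge-\frac{2}{\tau(\lambda)}\langle W,h\rangle$.*

*Proof.* (i): The function $t\mapsto t^2E(u)-t\langle\xi,u\rangle$ is minimized over $t>0$ at $t=1$.

(ii): With $h=(u-v)_+$, we have $u-h=\min\{u,v\}$ and $v+h=\max\{u,v\}$. Hence $E(u-h)+E(v+h)=E(u)+E(v)$. Now add the two subgradient inequalities.

(iii): Since $E(U_\lambda)=\Phi(\lambda)$, we have $t\langle\xi,U_\lambda\rangle\le\big(\sqrt{E(u)}+t\varphi(\lambda)\big)^2-E(u)$ for $t>0$. Divide by $t$ and let $t\downarrow0$.

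(iv): The left side is at least $E(u)-E(\min\{u,k\})=\int_{\{u>k\}}G(u,\nabla u)^2$. Use (8).

(v): On $\{h>0\}$ we have $u=W+h$ and $\partial_rW=-\lambda W$. There, (7) gives

$$G(u,\nabla u)\ge\varphi(\lambda)W-\varphi'(\lambda)(\partial_rh+\lambda h).$$

Since $\alpha^2-\beta^2\ge2\beta(\alpha-\beta)$, it follows that

$$\langle\xi,h\rangle\ge E(u)-E(u-h)=\int_{\{h>0\}}\big(G(u,\nabla u)^2-\Phi(\lambda)W^2\big)\ge-\Phi'(\lambda)\int W(\partial_rh+\lambda h).$$

The distribution $\operatorname{div}\theta$ is nonnegative and $0\le Wh\in W^{1,1}$. Hence $\int\partial_r(Wh)\le0$, that is, $\int W\partial_rh\le\lambda\int Wh$. This proves (v). ■

**Corollary 2.5** *The maps $S(t)$ and $\operatorname{Prox}(\gamma E)$, $\gamma>0$, preserve order. If $u(t)=S(t)v$, then*

$$\|u(t)\|^2+4\int_0^tE(u(s))\,ds=\|v\|^2\qquad\text{and}\qquad E(u(t))\le\frac{\|v\|^2}{4t}. \tag{9}$$

*Consequently, $\ell(v)=\lim_{t\to\infty}\|S(t)v\|$ exists. The function $\ell$ is nondecreasing and $1$-Lipschitz on $X_+$, and $\ell\circ S(t)=\ell$.*

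*Proof.* By Lemma 2.4(ii), $\|(S(t)v_1-S(t)v_2)_+\|$ is nonincreasing in $t$. If $u_i=\operatorname{Prox}(\gamma E)v_i$, the same item gives $\|(u_1-u_2)_+\|^2\le\langle v_1-v_2,(u_1-u_2)_+\rangle$. The rest follows from Lemma 2.4(i) and Fact 2.3. ■

**Remark 2.6 (weak solutions)** Suppose that $\varphi'$ and $s\varphi'-\varphi$ are bounded, as they are for (5). Then $u(t)=S(t)v$ solves (3) in the sense of distributions, with the flux and the source read as $0$ where $\nabla u=0$. In particular, the constraint $u\ge0$ produces no extra term.

To see this, fix a time at which $-u'\in\partial E(u)$. Both $u'$ and $\nabla u$ vanish almost everywhere on $\{u=0\}$. Test the subgradient inequality with $(u+\delta\zeta)_+$, where $\zeta\in C_c^\infty$, and divide by $\delta>0$. Since $G$ is now Lipschitz, the difference quotients of $G^2$ have an integrable upper bound. Letting $\delta\downarrow0$ gives

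$$-\langle u',\zeta\rangle\le\int_{\{u>0\}}D(G^2)(u,\nabla u)\cdot(\zeta,\nabla\zeta).$$

Replacing $\zeta$ by $-\zeta$ gives equality.

## 3 Pointwise estimates

The first estimate uses De Giorgi's truncation method [8].

**Lemma 3.1 (height)** *If $v\in X_+$, $\lambda>0$ and $t\ge1/\Phi(\lambda)$, then $\|S(t)v\|_\infty\le C\lambda^{d/2}\|v\|$.*

*Proof.* By (9) and the semigroup property, we may assume that $t=1/\Phi(\lambda)$ and $v\neq0$. Put $u=S(\cdot)v$ and $w(s,y)=\lambda^{-d/2}u(s/\Phi(\lambda),y/\lambda)/\|v\|$. Then $\|w(s)\|\le1$, and Lemma 2.4(iv) gives, for $k>0$,

$$\frac12\frac d{ds}\|(w-k)_+\|^2+\|\nabla(w-k)_+\|^2\le\int_{\{w>k\}}w^2. \tag{10}$$

For $R>0$, let $s_j=1-2^{-j}$, $w_j=(w-Rs_j)_+$ and $a_j=\int_{s_j}^2\|w_j\|^2\,ds$. Then $a_0\le2$. Where $w_{j+1}>0$, we have $w_j\ge2^{-j-1}R$ and $w\le2^{j+2}w_j$. Integrate (10) with $k=Rs_{j+1}$, and average over the initial time in $[s_j,s_{j+1}]$. This yields

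$$\sup_{[s_{j+1},2]}\|w_{j+1}\|^2+\int_{s_{j+1}}^2\|\nabla w_{j+1}\|^2\,ds\le C4^ja_j.$$

The Gagliardo–Nirenberg inequality $\int|f|^{2+4/d}\le C\|f\|^{4/d}\|\nabla f\|^2$ now gives

$$\int_{s_{j+1}}^2\int w_{j+1}^{2+4/d}\le C(4^ja_j)^{1+2/d}.$$

The subset of $[s_{j+1},2]\times\mathbb R^d$ on which $w_{j+1}>0$ has measure at most $4^{j+1}a_j/R^2$. By Hölder's inequality, with $\alpha=2/(d+2)$,

$$a_{j+1}\le C\,16^jR^{-2\alpha}a_j^{1+\alpha}.$$

If $R=R(d)$ is large, then induction gives $a_j\le2\cdot16^{-j/\alpha}$. Hence $w\le R$ almost everywhere on $[1,2]\times\mathbb R^d$, and $w(1)\le R$ by continuity. ■

**Lemma 3.2 (tails)** *Let $v\in X_+$ with $M_\lambda(v)<+\infty$. For $t\ge0$ and $0<\gamma<\tau(\lambda)/2$,*

$$M_\lambda(S(t)v)\le e^{2t/\tau(\lambda)}M_\lambda(v),\qquad M_\lambda\big(\operatorname{Prox}(\gamma E)v\big)\le\frac{M_\lambda(v)}{1-2\gamma/\tau(\lambda)}.$$

*Proof.* Assume $v\ne0$ and put $b=2/\tau(\lambda)$. Let $u(t)=S(t)v$, $W(t)=M_\lambda(v)e^{bt-\lambda|x|}$ and $h=(u-W)_+$. Then $h(0)=0$, and $\frac12\frac d{dt}\|h\|^2=\langle u'-bW,h\rangle\le0$ by Lemma 2.4(v).

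For the second inequality, write $v=u+\gamma\xi$ with $\xi\in\partial E(u)$. Take $W=(1-\gamma b)^{-1}M_\lambda(v)e^{-\lambda|x|}$ and $h=(u-W)_+$. Since $v-W\le-\gamma bW$, Lemma 2.4(v) gives $\|h\|^2=\langle v-W,h\rangle-\gamma\langle\xi,h\rangle\le0$. ■

Alternating these two estimates lets us follow a solution through all spatial scales.

**Lemma 3.3 (change of scale)** *Let $v\in X_+$ with $M_\lambda(v)<+\infty$. Define $\lambda_j=2^{-j}\lambda$, $t_0=0$, $t_{j+1}=t_j+\tau(\lambda_j)$, and*

$$n_j=\|S(t_j)v\|,\qquad N_j=\lambda_j^{-d/2}M_{\lambda_j}(S(t_j)v).$$

*There is a constant $C_0$, depending only on $d$, such that $N_{j+1}\le C_0\sqrt{n_jN_j}$ for all $j$.*

*Proof.* Let $z=S(t_{j+1})v$. Lemma 3.2 gives $M_{\lambda_j}(z)\le e^2\lambda_j^{d/2}N_j$. Lemma 3.1 and (6) give $\|z\|_\infty\le C(2\lambda_j)^{d/2}n_j$. Finally, $M_{\lambda_j/2}(z)^2\le\|z\|_\infty M_{\lambda_j}(z)$. ■

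**Lemma 3.4 (mass)** *Suppose that $J(1)<+\infty$. Then $\varphi(\lambda)=o(\lambda^q)$ as $\lambda\downarrow0$, for every $q>0$. Moreover, $\|S(t)v\|_1\ge\|v\|_1$ and $\|\operatorname{Prox}(\gamma E)v\|_1\ge\|v\|_1$ for all $v\in X_+$ and $t,\gamma>0$.*

*Proof.* For $\lambda<1$, the Cauchy–Schwarz inequality gives

$$(\log\lambda)^2=\Big(\int_\lambda^1\frac{ds}s\Big)^2\le J(1)\int_\lambda^1\frac{\varphi'}{\varphi}=J(1)\log\frac{\varphi(1)}{\varphi(\lambda)}.$$

This proves the first claim. By Lemma 2.4(iii),

$$\big\langle S(t)v-v,e^{-\lambda|x|}\big\rangle\ge-C\varphi(\lambda)\lambda^{-d/2}\int_0^t\sqrt{E(S(s)v)}\,ds.$$

The integral is finite by (9). Let $\lambda\downarrow0$ and use monotone convergence. For $u=\operatorname{Prox}(\gamma E)v$, the same argument applies with $\gamma\sqrt{E(u)}$ in place of the integral. ■

## 4 The moving profile

We compare a solution with the curve $U_{\varepsilon(t)}$ on the unit sphere of $X$. Estimating the distance to a trial curve by convexity alone is in the spirit of the Brézis–Ekeland principle [6].

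**Definition 4.1 (scale function)** *The* scale function starting at $\lambda>0$ *is defined for $t\ge0$ by*

$$t=\int_{\varepsilon(t)}^\lambda\frac{ds}{s^2\Phi'(s)}. \tag{11}$$

The function $\varepsilon$ is $C^1$, it decreases to $0$, and

$$\varepsilon'=-2\varepsilon^2\varphi(\varepsilon)\varphi'(\varepsilon),\qquad\int_0^\infty\Phi(\varepsilon(t))\,dt=\tfrac12J(\lambda). \tag{12}$$

If $\varepsilon(t)\le\lambda/2$, then (11), the monotonicity of $\Phi'$, and (6) give

$$\frac1{\Phi(4\varepsilon(t))}\le\tau(2\varepsilon(t))\le t\le\tau(\varepsilon(t)). \tag{13}$$

We have $\partial_\lambda U_\lambda=\big(\frac d{2\lambda}-|x|\big)U_\lambda$ and $\operatorname{div}(xU_\lambda)=(d-\lambda|x|)U_\lambda$. Integration by parts therefore shows that

$$(\forall u\in H^1)\qquad-2\lambda^2\langle u,\partial_\lambda U_\lambda\rangle=\langle\lambda u+\partial_ru,Z_\lambda\rangle. \tag{14}$$

**Lemma 4.2 (overlap inequality)** *Let $v\in X_+$ and $u(t)=S(t)v$. Let $\varepsilon$ be any scale function, and put $m(t)=\langle u(t),U_{\varepsilon(t)}\rangle$. For almost every $t$,*

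$$m'\ge\Phi(\varepsilon)\langle u,Z_\varepsilon\rangle-C\varphi(\varepsilon)\sqrt{E(u)} \tag{15}$$

*and*

$$m'\ge\varphi(\varepsilon)\varphi'(\varepsilon)\langle D_\varepsilon(u),Z_\varepsilon\rangle-C\varphi(\varepsilon)\sqrt{E(u)}, \tag{16}$$

*where $D_\varepsilon(u)=\big|\varepsilon u-|\nabla u|\big|+\big(|\nabla u|+\partial_ru\big)\ge0$.*

*Proof.* By Lemma 2.4(iii), (12) and (14),

$$m'\ge-2\varphi(\varepsilon)\sqrt{E(u)}+\varphi(\varepsilon)\varphi'(\varepsilon)\langle\varepsilon u+\partial_ru,Z_\varepsilon\rangle.$$

Write $G=G(u,\nabla u)$, so that $\langle G,Z_\varepsilon\rangle\le C\sqrt{E(u)}$. By (7), $\varphi'(\varepsilon)(\varepsilon u+\partial_ru)\ge\varphi(\varepsilon)u-G$, which gives (15). Again by (7),

$$\varepsilon u+\partial_ru=D_\varepsilon(u)-2(|\nabla u|-\varepsilon u)_+\ge D_\varepsilon(u)-2G/\varphi'(\varepsilon),$$

which gives (16). ■

**Corollary 4.3** *If $v\in X_+$ and $J(\lambda)<+\infty$, then $\ell(v)\ge\langle v,U_\lambda\rangle-C\|v\|\sqrt{J(\lambda)}$.*

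*Proof.* Use the scale function starting at $\lambda$. Drop the first term on the right of (15) and integrate. By (9) and (12), $\int_0^\infty\varphi(\varepsilon)\sqrt{E(u)}\,dt\le\|v\|\sqrt{J(\lambda)}$. Finally, $\|u(t)\|\ge m(t)$. ■

From now on, $\varepsilon(t)$ denotes the scale function starting at $1$.

**Lemma 4.4 (compactness after rescaling)** *Let $v\in X_+$ with $M_1(v)<+\infty$, let $u(t)=S(t)v$, and set*

$$w(t,y)=\varepsilon(t)^{-d/2}u\big(t,y/\varepsilon(t)\big).$$

*For some $T>0$, the set $\{w(t):t\ge T\}$ is bounded in $H^1$ and relatively compact in $X$.*

*Proof.* Apply Lemma 3.3 with $\lambda=1$. By induction, $N_j\le N=\max\{N_0,C_0^2\|v\|\}$ for all $j$. Let $t$ be so large that $\varepsilon=\varepsilon(t)\le\frac12$ and $t\in[t_j,t_{j+1}]$ with $j\ge1$. By (6),

$$\tau(2\lambda_j)\le t\le2\tau(\lambda_j)\le\tau(\lambda_j/2).$$

Comparison with (13) shows that $\varepsilon/2\le\lambda_j\le4\varepsilon$. Lemma 3.2 gives $u(t)\le e^2N\lambda_j^{d/2}e^{-\lambda_j|x|}$, and so

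$$0\le w(t,y)\le2^de^2Ne^{-|y|/2}.$$

Next, (8) with $\lambda=4\varepsilon$, together with (13) and (9), gives

$$\|\nabla w(t)\|^2=\varepsilon^{-2}\|\nabla u(t)\|^2\le16\big(\|v\|^2+tE(u(t))\big)\le20\|v\|^2.$$

Rellich's theorem and the common exponential bound give relative compactness. ■

## 5 The criterion for norm convergence

We first prove a lower bound for $\ell$. Its quantitative form will be needed in Section 6.

**Lemma 5.1** *Suppose that $J(1)<+\infty$. There is $\lambda_*\in\,]0,1]$, depending only on $d$ and $\varphi$, such that*

$$\ell(v)\ge c\,\lambda^{3d/2}\,\frac{\|v\|_1^2}{M_\lambda(v)}$$

*whenever $0<\lambda\le\lambda_*$, $v\in X_+\setminus\{0\}$ and $M_\lambda(v)<+\infty$.*

*Proof.* We use the notation of Lemma 3.3. By Lemma 3.4, $\|v\|_1\le\|S(t_j)v\|_1\le CN_j\lambda_j^{-d/2}$. Hence

$$N_j^2\ge c\,\|v\|_1^2\,\lambda^d\,2^{-jd}. \tag{17}$$

Let $\eta=(2^dC_0)^{-2}$. Whenever $n_j<\eta N_j$, Lemma 3.3 gives $N_{j+1}\le2^{-d}N_j$. By (17), this cannot happen for every $j$. Let $j$ be the first index with $n_j\ge\eta N_j$. Then $2^{-jd}\ge N_j/N_0$, so (17) yields

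$$N_j\ge c\,\|v\|_1^2\lambda^d/N_0=c\,\lambda^{3d/2}\|v\|_1^2/M_\lambda(v). \tag{18}$$

The function $z=S(t_j)v$ satisfies $0\le\kappa z\le N_jU_{\lambda_j}$. Therefore $\langle z,U_{\lambda_j}\rangle\ge\kappa n_j^2/N_j\ge\kappa\eta n_j$. By Corollary 4.3,

$$\ell(v)=\ell(z)\ge n_j\big(\kappa\eta-C\sqrt{J(\lambda_*)}\big).$$

Since $J(\lambda)\to0$ as $\lambda\downarrow0$, we can fix $\lambda_*$ so that the bracket is at least $\kappa\eta/2$. Then $\ell(v)\ge\kappa\eta^2N_j/2$, and (18) completes the proof. ■

**Theorem 5.2 (dichotomy and asymptotic profile)** *Let $d\ge1$ and let $\varphi$ satisfy (2). For every $v\in X_+$, the solution $S(t)v$ tends to $0$ in $L^\infty$ and weakly in $X$, and*

$$\big\|S(t)v-\ell(v)\,U_{\varepsilon(t)}\big\|\to0\qquad\text{as }t\to\infty. \tag{19}$$

*Moreover:*

(i) *If $J(1)=+\infty$, then $\ell(v)=0$ for every $v\in X_+$. Thus every solution converges in norm.*

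(ii) *If $J(1)<+\infty$, then $\ell(v)>0$ for every $v\in X_+\setminus\{0\}$. Thus no nonzero solution converges in norm.*

*Proof.* Convergence in $L^\infty$ follows from Lemma 3.1. Since the orbit is bounded in $X$, weak convergence follows as well.

The set of $v\in X_+$ with $M_1(v)<+\infty$ is dense in $X_+$, and both $S(t)$ and $\ell$ are $1$-Lipschitz. It therefore suffices to prove (i) and (19) for such $v$. Let $u$, $m$ and $w$ be as in Lemmas 4.2 and 4.4. Note that $0\le m\le\|v\|$.

*Case 1: $J(1)=+\infty$.*
Suppose that $\ell(v)>0$. Every norm cluster point of $w(t)$ as $t\to\infty$ is nonnegative and has norm $\ell(v)$, and $Z_1>0$ almost everywhere. By Lemma 4.4, there is $\delta>0$ such that $\langle u,Z_\varepsilon\rangle=\langle w,Z_1\rangle\ge\delta$ for all large $t$. For such $t$, (15) gives

$$m'\ge\frac\delta2\Phi(\varepsilon)-\frac C\delta E(u).$$

By (12) and (9), $m(t)\to+\infty$, a contradiction. This proves (i), and also (19) in this case.

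*Case 2: $J(1)<+\infty$.*
Now $\varphi(\varepsilon)\sqrt{E(u)}$ is integrable on $[0,+\infty[$. Since $m$ is bounded, (16) shows that $m(t)$ has a limit and that

$$\int_0^\infty\varepsilon\varphi(\varepsilon)\varphi'(\varepsilon)\,\Delta(t)\,dt<+\infty,\qquad\text{where }\ \Delta(t)=\varepsilon^{-1}\langle D_\varepsilon(u),Z_\varepsilon\rangle=\langle D_1(w(t)),Z_1\rangle.$$

The weight $\varepsilon\varphi(\varepsilon)\varphi'(\varepsilon)=-\varepsilon'/(2\varepsilon)$ is not integrable. Hence $\Delta(s_n)\to0$ along some sequence $s_n\to\infty$. By Lemma 4.4, we may assume that $w(s_n)$ converges to some $w_\infty$, in norm in $X$ and weakly in $H^1$. Pointwise,

$$|\nabla w+w\theta|\le\big|w-|\nabla w|\big|+\sqrt{2|\nabla w|\,(|\nabla w|+\partial_rw)}.$$

Consequently,

$$\big\langle|\nabla w+w\theta|,Z_1\big\rangle\le\Delta+C\sqrt{\|\nabla w\|\,\Delta},$$

and the right side tends to $0$ along $(s_n)$. Therefore $\nabla w_\infty+w_\infty\theta=0$ almost everywhere. The function $e^{|y|}w_\infty\in H^1_{\rm loc}(\mathbb R^d)$ thus has zero gradient and is constant. Since $w_\infty\ge0$ and $\|w_\infty\|=\ell(v)$, we get $w_\infty=\ell(v)U_1$. It follows that $\lim m(t)=\lim\langle w(s_n),U_1\rangle=\ell(v)$, and so

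$$\|u(t)-\ell(v)U_{\varepsilon(t)}\|^2=\|u(t)\|^2-2\ell(v)m(t)+\ell(v)^2\to0.$$

This proves (19). Finally, let $v\in X_+\setminus\{0\}$ be arbitrary. By Corollary 2.5 and Lemma 5.1, $\ell(v)\ge\ell(\min\{v,e^{-|x|}\})>0$. This proves (ii). ■

**Example 5.3**

(i) The function $\varphi(s)=se^{-1/(2s)}$ satisfies (2), because $\varphi''(s)=e^{-1/(2s)}/(4s^3)$. Its energy is (5), and its equation is

$$u_t=\operatorname{div}\Big(\Big(2+\frac u{|\nabla u|}\Big)e^{-u/|\nabla u|}\,\nabla u\Big)+|\nabla u|\,e^{-u/|\nabla u|}.$$

Here $J(1)=\int_0^12\,ds/(2s+1)=\log3$. From (11) we get $t\sim e^{1/\varepsilon(t)}$, so $\varepsilon(t)\log t\to1$. Since $\|U_\lambda-U_\mu\|\to0$ as $\lambda/\mu\to1$, every nonzero solution is asymptotic to a positive multiple of $U_{1/\log t}$.

(ii) If $\varphi(s)=s^q$ with $q\ge1$, then all solutions converge in norm. If $\varphi(s)=\exp(-|\log s|^\alpha)$ near $0$, with $\alpha>1$, then the nonzero solutions converge in norm exactly when $\alpha\le2$.

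**Remark 5.4 (stability of the counterexample)** Let $J(1)<+\infty$, and let $f$ be any lower semicontinuous convex function on $X$ with $aE\le f\le bE$, where $a,b>0$. For instance, $f$ may contain a measurable coefficient that is bounded above and away from zero. Let $u$ be the gradient flow of $f$ starting at $U_\lambda$, and use the scale function starting at $\lambda$. The subgradient inequality, (12), (14) and (7) give

$$\frac12\frac d{dt}\|u-U_\varepsilon\|^2\le b\Phi(\varepsilon)-aE(u)+C\varphi(\varepsilon)\sqrt{E(u)}\le\Big(b+\frac Ca\Big)\Phi(\varepsilon).$$

Hence $\|u-U_\varepsilon\|^2\le(b+C/a)J(\lambda)$ at all times. For small $\lambda$, this trajectory converges weakly to $0$ (by [7]) but not in norm. So the existence of such trajectories does not depend on exact homogeneity or on symmetry.

## 6 Proximal point algorithm

That the proximal point algorithm with bounded steps shadows the gradient flow is the idea behind Güler's counterexample [10]. Estimate (20) below is of a known type; see [16]. To reach *every* nontrivial starting point, we show that the shadowing error is eventually smaller than the lower bound of Lemma 5.1.

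**Theorem 6.1** *Let $0<\gamma_n\le\gamma<+\infty$ and $T_n=\gamma_1+\dots+\gamma_n\to+\infty$. Given $u_0\in X$, define $u_n=\operatorname{Prox}(\gamma_nE)u_{n-1}$. Then $(u_n)$ converges weakly to $0$, the limit $L=\lim\|u_n\|$ exists, and*

$$\|u_n-L\,U_{\varepsilon(T_n)}\|\to0.$$

*If $J(1)=+\infty$, then $L=0$. If $J(1)<+\infty$, then $L>0$ unless $u_0\le0$ almost everywhere, in which case $u_1=0$.*

*Proof.* For $n\ge1$ we have $u_n\in X_+$, and $E(u_n)$ is finite and nonincreasing. By Lemma 2.4(i), $\|u_{n-1}\|^2\ge\|u_n\|^2+4\gamma_nE(u_n)$. Thus $L$ exists and $E(u_n)\le\|u_0\|^2/(4T_n)$.

Fix $n\ge1$. Let $y(t)=S(t-T_n)u_n$, and let $\hat u$ be the piecewise affine function with $\hat u(T_k)=u_k$. On $]T_{k-1},T_k[$, with $k>n$, we have $-\hat u'\in\partial E(u_k)$ and $\langle\hat u',\hat u-u_k\rangle\le0$. Hence

$$\langle\hat u',\hat u-y\rangle\le E(y)-E(u_k),\qquad\langle y',y-\hat u\rangle\le E(\hat u)-E(y)\le E(u_{k-1})-E(y).$$

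Adding and integrating, we obtain

$$(\forall k\ge n)\qquad\|u_k-S(T_k-T_n)u_n\|\le\sqrt{2\gamma E(u_n)}\le\delta_n:=\|u_0\|\sqrt{\gamma/(2T_n)}. \tag{20}$$

Since $(\log\varepsilon)'\to0$, we have $\varepsilon(t-T_n)/\varepsilon(t)\to1$ as $t\to\infty$. Therefore (19) and (20) give

$$\limsup_k\|u_k-\ell(u_n)U_{\varepsilon(T_k)}\|\le\delta_n\qquad\text{and}\qquad|L-\ell(u_n)|\le\delta_n.$$

Letting $n\to\infty$ proves the asymptotic formula. Weak convergence follows because $U_\lambda\rightharpoonup0$ as $\lambda\downarrow0$. If $J(1)=+\infty$, then $\ell(u_n)=0$ for all $n\geq 1$, so $L=0$.

Now let $J(1)<+\infty$. By homogeneity and Lemma 2.2, $\partial E(0)=-X_+$. Thus $u_1=0$ exactly when $u_0\le0$. Suppose that $u_1\ne0$. To prove $L>0$, we may restart the sequence at $u_1$ and, by order preservation, decrease the starting point. So assume that $0\le u_0\le e^{-|x|}$ and $u_0\ne0$.

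Take $n$ large and put $\lambda=\varepsilon(T_n)$. Then $\lambda\le\lambda_*$, $2\gamma/\tau(\lambda)\le\frac12$, and $T_n\le\tau(\lambda)$ by (13). Lemma 3.2 and the inequality $(1-s)^{-1}\le e^{2s}$ on $[0,\frac12]$ give $M_\lambda(u_n)\le e^4$. By Lemma 3.4, $\|u_n\|_1\ge\|u_0\|_1$. Lemma 5.1 and (13) now yield

$$L\ge\ell(u_n)-\delta_n\ge c\,\|u_0\|_1^2\,\lambda^{3d/2}-\|u_0\|\sqrt\gamma\,\varphi(4\lambda).$$

By Lemma 3.4, the right side is positive for large $n$. ■

## 7 Alternating and averaged projections

The same profile gives a counterexample à la Hundal in which one set is the graph of the gradient and the other is a pointwise constraint. Let

$$\Gamma=\{(a,p,z)\in\mathbb R\times\mathbb R^d\times\mathbb R:a\ge0,\ G(a,p)\le z\}.$$

This is a closed convex cone; for $d=1$ it lies in $\mathbb R^3$. In $\mathbf X=L^2(\mathbb R^d;\mathbb R^{d+2})$, define the closed subspace and the closed convex cone

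$$V=\{(u,\nabla u,0):u\in H^1\},\qquad K=\{f\in\mathbf X:f(x)\in\Gamma\text{ almost everywhere}\}.$$

By Lemma 2.2, $K\cap V=\{0\}$. Put $Y_\lambda=(U_\lambda,\nabla U_\lambda,0)\in V$, so that $\|Y_\lambda\|^2=1+\lambda^2$.

**Theorem 7.1** *Suppose that $J(1)<+\infty$. For all sufficiently small $\lambda\in\,]0,1]$, the sequence $x_n=(P_VP_K)^nY_\lambda$ converges weakly to $0$ and satisfies $\|x_n\|\ge\frac12$ for all $n$. Moreover, $x_n=(\frac12P_K+\frac12P_{K'})^nY_\lambda$, where $K'=R_V(K)$ and $R_V=2P_V-I$.*

*Proof.* In this proof, $C$ may also depend on $\varphi$. Weak convergence is Bregman's theorem [4]. Let $\delta_n=\operatorname{dist}(x_n,K)$. Since $\|x_{n+1}\|^2\le\|x_n\|^2-\delta_n^2$, we have $\|x_n\|\le\sqrt2$ and $\delta_n\to0$.

Define $\mu_k$ by $\varphi(\mu_k)=2^{-k}\varphi(\lambda)$, and write $y_k=Y_{\mu_k}$. As $(U_\mu,\nabla U_\mu,\varphi(\mu)U_\mu)\in K$, we have $\operatorname{dist}(y_k,K)\le\varphi(\mu_k)$. The variational characterization of $P_K$ then gives

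$$\|x_{n+1}-y_k\|^2\le\|P_Kx_n-y_k\|^2\le\|x_n-y_k\|^2-\delta_n^2+2\delta_n\varphi(\mu_k).$$

Let $n_k$ be the first $n$ with $\delta_n<2\varphi(\mu_k)$. Then $0=n_0\le n_1\le\cdots$. Since $\|y_{k+1}\|\le\|y_k\|$, we obtain

$$\|x_{n_{k+1}}-y_{k+1}\|^2\le\|x_{n_k}-y_{k+1}\|^2\le\|x_{n_k}-y_k\|^2+2\langle x_{n_k},y_k-y_{k+1}\rangle. \tag{21}$$

Write $x_{n_k}=(u,\nabla u,0)$ and $P_Kx_{n_k}=(a,p,z)$. Let $\mu\in[\mu_{k+1},\mu_k]$, so that $\delta_{n_k}\le4\varphi(\mu)$. By (7),

$$-(\mu u+\partial_ru)\le|\nabla u|-\mu u\le\frac z{\varphi'(\mu)}+|\nabla u-p|+|u-a|.$$

The right side has $L^2$ norm at most $C\varphi(\mu)/\varphi'(\mu)$, because $\varphi'(\mu)\le\varphi'(1)$. Also, $\|\partial_\mu\nabla U_\mu\|$ does not depend on $\mu$. Hence (14) gives

$$\langle x_{n_k},\partial_\mu Y_\mu\rangle\le C\Big(\frac{\varphi(\mu)}{\mu^2\varphi'(\mu)}+1\Big).$$

Integrate over $[\mu_{k+1},\mu_k]$ and sum (21). If $\lambda$ is small, the result is

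$$(\forall k)\qquad\|x_{n_k}-y_k\|^2\le C\big(J(\lambda)+\lambda\big)\le\tfrac14.$$

Thus $\|x_{n_k}\|\ge\frac12$. If $(n_k)$ were bounded, then some $x_{n_k}$ would lie in $K\cap V=\{0\}$. So $n_k\to\infty$, and the lower bound holds for all $n$ by monotonicity.

The last assertion is the reflection argument of [2, Corollary 2.6]. We have $P_{K'}=R_VP_KR_V$, and hence $\frac12(P_K+P_{K'})=P_VP_K$ on $V$. ■

## 8 The Hilbert ball

Let $\mathbb B$ be the open unit ball of an infinite-dimensional complex Hilbert space, with the hyperbolic metric $\rho$ given by

$$\cosh\rho(x,y)=\frac{|1-\langle x,y\rangle|}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}}. \tag{22}$$

This metric induces the norm topology. Any two points $x,y$ are joined by a unique metric segment, whose midpoint is written $\frac12x\oplus\frac12y$. Every nonempty $\rho$-closed $\rho$-convex set $A$ has a single-valued nearest point map $\widetilde P_A$. For these facts, see [9, Chapter 2].

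For two intersecting sets, Reich [17] proved weak convergence of alternating projections and asked whether the convergence is strong. The same question for the two kinds of averaged projections is posed in [2, Remark 9.7]. Both answers are negative. Like Kuczumow and Stachura [14], who treated averaged nonexpansive maps, we use the real part of the ball. Identify $\mathbf X$ with the closed real span of an orthonormal sequence.

**Lemma 8.1** *Let $Q$ be a nonempty closed convex cone in $\mathbf X$. Then $Q\cap\mathbb B$ is $\rho$-closed and $\rho$-convex, and $\widetilde P_{Q\cap\mathbb B}=P_Q$ on $\mathbf X\cap\mathbb B$.*

*Proof.* On $\mathbf X\cap\mathbb B$, formula (22) is the metric of the Beltrami–Klein model, in which straight segments are metric segments. This gives the first assertion. Let $x\in\mathbf X\cap\mathbb B$ and $p=P_Qx$, so that $\|p\|\le\|x\|<1$. For $y\in Q\cap\mathbb B$,

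$$1-\langle x,y\rangle\ge1-\langle p,y\rangle\ge\sqrt{(1-\|p\|^2)(1-\|y\|^2)}.$$

Both inequalities are equalities at $y=p$. By (22), $p$ minimizes $\rho(x,\cdot)$ over $Q\cap\mathbb B$. ■

**Theorem 8.2** *There are $\rho$-closed $\rho$-convex sets $A,A',B\subset\mathbb B$ containing $0$, and a point $z\in\mathbb B$, such that each of the sequences*

$$(\widetilde P_B\widetilde P_A)^nz,\qquad\big(\tfrac12\widetilde P_A+\tfrac12\widetilde P_{A'}\big)^nz,\qquad\big(\tfrac12\widetilde P_A\oplus\tfrac12\widetilde P_{A'}\big)^nz$$

*converges weakly to $0$ but does not converge in norm.*

*Proof.* Take $\varphi$ from Example 5.3(i), and take $K$, $K'$, $V$ and $(x_n)$ from Theorem 7.1. Let $A$, $A'$ and $B$ be the intersections of $K$, $K'$ and $V$ with $\mathbb B$, and let $z=x_0/2$. By Lemma 8.1 and the positive homogeneity of projectors onto cones, the first two sequences equal $(x_n/2)$.

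For $x\in B$, the points $P_Kx$ and $P_{K'}x=R_VP_Kx$ have equal norms. By (22), their linear midpoint is $\rho$-equidistant from them, so it is also their $\rho$-midpoint. Hence the third sequence equals $(x_n/2)$ as well. ■

**Remark 8.3** Hundal's cone and hyperplane [11] could be used in this proof in place of $K$ and $V$.

## References

[1] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *Journal of Functional Analysis*, vol. 28, pp. 369–376, 1978.

[2] H. H. Bauschke, E. Matoušková, and S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[3] H. H. Bauschke and Tran Thanh Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829, 2026.

[4] L. M. Bregman, The method of successive projection for finding a common point of convex sets, *Soviet Mathematics Doklady*, vol. 6, pp. 688–692, 1965.

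[5] H. Brézis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[6] H. Brézis and I. Ekeland, Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps, *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, vol. 282, pp. 971–974, 1976.

[7] R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *Journal of Functional Analysis*, vol. 18, pp. 15–26, 1975.

[8] E. De Giorgi, Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari, *Memorie della Accademia delle Scienze di Torino* (3), vol. 3, pp. 25–43, 1957.

[9] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

[10] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

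[11] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[12] E. Kopecká, Spokes, mirrors and alternating projections, *Nonlinear Analysis*, vol. 68, pp. 1759–1764, 2008.

[13] U. Krengel and M. Lin, Order preserving nonexpansive operators in $L_1$, *Israel Journal of Mathematics*, vol. 58, pp. 170–192, 1987.

[14] T. Kuczumow and A. Stachura, Extensions of nonexpansive mappings in the Hilbert ball with the hyperbolic metric II, *Commentationes Mathematicae Universitatis Carolinae*, vol. 29, pp. 403–410, 1988.

[15] E. Matoušková and S. Reich, The Hundal example revisited, *Journal of Nonlinear and Convex Analysis*, vol. 4, pp. 411–427, 2003.

[16] R. H. Nochetto, G. Savaré, and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, *Communications on Pure and Applied Mathematics*, vol. 53, pp. 525–589, 2000.

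[17] S. Reich, The alternating algorithm of von Neumann in the Hilbert ball, *Dynamic Systems and Applications*, vol. 2, pp. 21–25, 1993.
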